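# The Damping Threshold of Distributed Dictionary Learning with Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D²L algorithm of Daneshmand, Scutari and Facchinei learns a dictionary over a time-varying network. Its convergence theorem damps the sparse codes twice, by a ridge penalty and by a proximal term bounded away from zero. We determine, up to constant factors, how much damping is needed when the dictionary is updated by a projected gradient step with a common constant coefficient. For slowly varying parameters, the threshold is the diminishing step-size itself. If the damping exceeds a constant multiple of the step-size, every limit point is stationary. This covers the LASSO, with no uniqueness assumption on the codes. If the damping is below a smaller multiple, the method can fail. On every even ring with Metropolis weights, for standard step-size rules with a small first step, we exhibit open sets of data and initial points on which the agents reach consensus but no limit dictionary is stationary, whatever code it is paired with. The failure includes exact LASSO coding, for which a single agent always approaches stationarity.

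## I. Introduction

Given data $S\in\mathbb R^{M\times N}$, Dictionary Learning (DL) looks for atoms $D\in\mathbb R^{M\times K}$ and sparse codes $X\in\mathbb R^{K\times N}$ that solve
$$
\min_{D\in\mathcal D,\,X}\ V(D,X)\triangleq\tfrac12\|S-DX\|^2+\lambda\|X\|_{1,1}+\mu\|X\|^2. \tag{P}
$$
Here $\lambda>0$, $\mu\ge0$, $\|\cdot\|$ is the Frobenius norm, and $\mathcal D$ is the set of matrices whose columns have norm at most $\alpha$. The case $\mu>0$ is the elastic net and the case $\mu=0$ is the LASSO.

When the columns of $S$ are spread over a network, (P) can be addressed by the D²L algorithm [1]. Each agent moves its copy of $D$ with a diminishing step-size $\gamma^\nu$, using the gradient tracking mechanism of [2]. It then recomputes its codes with a proximal term of weight $\tau$. All limit points are stationary if $\mu>0$ and $\tau$ follows a prescribed rule that keeps it away from zero [1, Th. 1]. Both safeguards restrain the motion of the codes, and we call $\tau+2\mu$ the *damping*. Many DL methods use neither safeguard and simply solve a LASSO problem at each iteration [3], [4]. It is therefore natural to ask how far the damping can be reduced.

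The available theory leaves this question open. The closest work is the journal version of D²L [5], which treats general bi-convex problems with either compact code sets or strongly convex regularizers. It obtains one stationary limit point in general, and stationarity of all limit points in the strongly convex case. The primal-dual method of [6] bounds the codes and uses growing penalties. The centralized analysis in [3] assumes unique LASSO solutions, and the classical two-block result of [7] relies on exact minimization in both blocks.

Eliminating $X$ with $\mu=0$ gives a nonsmooth problem. For unconstrained problems of this kind, gradient tracking is known to approach generalized critical points under suitable assumptions [8]. Pathological subgradient sequences are constructed in [9], [10], but on functions designed for the purpose.

This paper locates the damping threshold for D²L with the linearized dictionary step, which is the step used in the experiments of [1]. We take its coefficient to be constant and common to all agents, as suggested there, and we let the step-size and the damping vary slowly.

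- **Damping above $c_1\gamma^\nu$ is sufficient** (Theorem 1). Every limit point is stationary, on every network allowed in [1]. The ridge penalty can thus be removed, and the proximal weight can tend to zero.
- **Damping below $c_0\gamma^\nu$ is not sufficient** (Theorem 2). On even rings with Metropolis weights, and for standard step-size rules with a small first step, the iterates can stay forever in a compact set that contains no stationary dictionary. This happens for open sets of data and initial points, for every $M\ge1$ and $K\ge2$.

Sec. II recalls the problem and the algorithm. Sec. III states and discusses the results, Sec. IV describes the counterexample, and Sec. V concludes. The proofs of the theorems are in the appendices.

## II. Problem Description

There are $I$ agents. Agent $i$ holds a block $S_i$ of columns of $S$ and the corresponding block $X_i$ of $X$. Put
$$
f_i(D,X_i)=\tfrac12\|S_i-DX_i\|^2,\qquad \phi_i=f_i+\lambda\|X_i\|_{1,1}+\mu\|X_i\|^2 .
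$$
We write $f=\sum_if_i$ and $F(D)=\min_XV(D,X)$. The largest value of $F$ is $F(0)$.

**Network topology.** Communication at time $\nu$ takes place over a digraph $\mathcal G^\nu$ with weights $W^\nu=(w^\nu_{ij})$. We keep the assumptions of [1].

**Assumption A (connectivity).** *For some $B$, the union of $\mathcal G^{kB},\dots,\mathcal G^{(k+1)B-1}$ is strongly connected for every $k\ge0$.*

**Assumption B (weights).** *Each $W^\nu$ is doubly stochastic. For some $\vartheta>0$, $w^\nu_{ij}\ge\vartheta$ if $j=i$ or $j$ sends to $i$ at time $\nu$, and $w^\nu_{ij}=0$ otherwise.*

**The algorithm.** Fix $\tau_D>0$, and start from $D_i^0\in\mathcal D$, $X_i^0=0$ and $\Theta_i^0=\nabla_Df_i(D_i^0,X_i^0)$. With $P_{\mathcal D}$ the projection onto $\mathcal D$, agent $i$ computes
$$
\begin{aligned}
\widetilde D_i^\nu&=P_{\mathcal D}\big[D_i^\nu-(I/\tau_D)\Theta_i^\nu\big],\\
U_i^\nu&=D_i^\nu+\gamma^\nu(\widetilde D_i^\nu-D_i^\nu),\\
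X_i^{\nu+1}&\in\arg\min_{X_i}\ \phi_i(U_i^\nu,X_i)+\tfrac{\tau_i^\nu}{2}\|X_i-X_i^\nu\|^2,\\
D_i^{\nu+1}&=\textstyle\sum_jw_{ij}^\nu U_j^\nu,\\
\Theta_i^{\nu+1}&=\textstyle\sum_jw_{ij}^\nu\Theta_j^\nu+\nabla_Df_i(D_i^{\nu+1},X_i^{\nu+1})-\nabla_Df_i(D_i^\nu,X_i^\nu).
\end{aligned}\tag{1}
$$
This is *Plain D²L* of [1], except that we allow any $\tau_i^\nu\ge0$. In *Linearized D²L*, the coding step uses the linearization of $f_i(U_i^\nu,\cdot)$ at $X_i^\nu$, with a positive $\tau_i^\nu\ge\sigma_{\max}(U_i^\nu)^2$. A bar denotes an average over the agents.

**Merit function.** Define
$$
\psi(D,X)=\max_{Z\in\mathcal D}\Big\{\langle-\nabla_Df(D,X),Z-D\rangle-\tfrac{\tau_D}{2}\|Z-D\|^2\Big\},\tag{2}
$$
$$
\Delta(D,X)=\psi(D,X)+V(D,X)-F(D).
$$
For $D\in\mathcal D$, the function $\psi$ is nonnegative and is Lipschitz on bounded sets. The function $\Delta$ is continuous in $(D,X,S,\mu)$ and vanishes exactly at the stationary solutions of (P).

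## III. The Damping Threshold of D²L

### A. Main results

**Assumption C (slow variation).** *For some $\kappa>0$:*

- **(C1)** *$\gamma^\nu\in(0,1]$, $\sum_\nu(\gamma^\nu)^2<\infty$, and $(1-\kappa\gamma^\nu)\gamma^\nu\le\gamma^{\nu+1}\le\gamma^\nu$.*
- **(C2)** *There are $\Lambda\ge1$ and a bounded positive sequence $\omega^\nu$ such that $\omega^{\nu+1}\ge(1-\kappa\gamma^\nu)\omega^\nu$ and $\omega^\nu\le\tau_i^\nu+2\mu\le\Lambda\omega^\nu$ for all $i$.*

Condition (C1) forces $\sum_\nu\gamma^\nu=\infty$. It holds for the rule $\gamma^{\nu+1}=\gamma^\nu(1-\kappa\gamma^\nu)$, used in [1] with $\kappa=0.1$. It also holds for power laws with exponent in $(1/2,1]$. The choice $\tau_i^\nu=\max(\epsilon,\sigma_{\max}(U_i^\nu)^2)$ of [1] satisfies (C2) with constant $\omega^\nu$.

**Theorem 1.** *Let $\mu\ge0$, and run Plain or Linearized D²L under Assumptions A–C. There is a constant $c_1$, depending only on $S,K,\lambda,\alpha,\tau_D,I,B,\vartheta$, with the following property. If $\omega^\nu\ge c_1\gamma^\nu$ for all large $\nu$, then:*

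*(i) $(\overline D^\nu,X^\nu)$ is bounded and $\Delta(\overline D^\nu,X^\nu)\to0$, so every limit point is a stationary solution of (P);*

*(ii) $\|D_i^\nu-\overline D^\nu\|\to0$ for every $i$.*

The next theorem shows that the order of this condition cannot be improved.

**Theorem 2.** *Let $\alpha=1$. Fix $\lambda,\tau_D>0$, $M\ge1$, $K\ge2$, $\kappa\in(0,1)$ and an even $I\ge4$. Let the network be the static ring with Metropolis weights. For every sufficiently small $\xi>0$ there are an integer $n$, a nonempty open set $\mathcal S$ of data matrices with $n$ columns per agent, a compact set $\mathcal N\subset\mathcal D$, and $\delta_0>0$ such that the following hold.*

*(i) If $S\in\mathcal S$, $\mu\ge0$ and $D\in\mathcal N$, then no $X$ makes $(D,X)$ stationary. If $\mu=0$, then $D$ is not a Clarke critical point of $F$ on $\mathcal D$, and*
$$
F(0)-F(D)\le9\xi^2\Big(F(0)-\min_{\mathcal D}F\Big).\tag{3}
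$$

*(ii) Let $\{\gamma^\nu\}$ satisfy (C1) with this $\kappa$ and with $\gamma^0\le\xi^3$. There is a nonempty open set of initial points $(D_i^0)_{i=1}^I$ from which Plain D²L behaves as follows. If $S\in\mathcal S$, $1\le T\le\infty$, and*
$$
\tau_i^\nu+2\mu\le\xi^2\gamma^\nu\qquad\text{for all $i$ and all }\nu<T,\tag{4}
$$
*then $\overline D^\nu\in\mathcal N$ and $\Delta(\overline D^\nu,X^\nu)\ge\delta_0$ at every iteration $\nu\le T$. If $T=\infty$, the agents reach consensus.*

By (3), the dictionaries on which the agents settle can achieve an arbitrarily small fraction of the possible improvement over the zero dictionary. For power laws, the two theorems give a phase transition.

**Corollary 3.** *Consider Plain D²L with $\gamma^\nu=2(\nu+\nu_0)^{-p}$, where $p\in(1/2,1]$ and $\nu_0\ge4$.*

*(a) Let $\mu=0$ and $\tau_i^\nu=(\nu+\nu_0)^{-q}$ with $q\ge0$. If $q<p$, all limit points are stationary on every instance satisfying Assumptions A and B. If $q>p$ and $\nu_0$ is large, no limit point is stationary for the instances and initial points of Theorem 2.*

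*(b) Let $\tau_i^\nu=0$ and $\mu>0$, and fix a large $\nu_0$. For those instances and initial points, the number of iterations needed to reach $\Delta<\delta_0$ is finite but is $\Omega(\mu^{-1/p})$ as $\mu\to0$.*

*Proof.* This step-size satisfies (C1) with $\kappa=1/2$, and (C2) holds after enlarging $\kappa$ if necessary. Theorem 1 gives the positive claims. For $q>p$ and large $\nu_0$, (4) holds with $T=\infty$. In (b), it holds as long as $\gamma^\nu\ge2\mu/\xi^2$. ∎

### B. Discussion

**Convergence without strong convexity.** The usual passage from $\liminf$ to $\lim$ charges a fixed decrease of the objective to every excursion of the gradient [11]. That argument is unavailable for $\mu=0$. The codes can cross a flat set of minimizers while the dictionary hardly moves, and the guaranteed decrease is only of order $\sqrt{\omega^\nu\gamma^\nu}$. We instead compare the objective along an excursion with its value at the *final* codes of that excursion. The excursion must then be paid for by the suboptimality of the codes at its start. For a suitable starting time, this suboptimality is an arbitrarily small multiple of $\sqrt{\omega^\nu\gamma^\nu}$.

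**The role of the network.** A single agent needs no damping. Let $I=1$ and $\mu=\tau_1^\nu=0$, and assume (C1). Write $\psi^\nu=\psi(D^\nu,X^\nu)$. The network errors in Appendix A vanish and the codes are optimal, so (8) and (9) hold with $A^\nu=\psi^\nu$ and $G^\nu=0$. They give $\sum\gamma^\nu\psi^\nu<\infty$ and $\psi^{\nu+1}\ge\psi^\nu-C\gamma^\nu$. Hence $\psi^\nu\to0$, and every limit point is stationary.

**General bi-convex problems.** The proof of Theorem 1 also applies when each $f_i$ is $C^2$ and bi-convex, the regularizer is finite and convex, and $X_i$ ranges over a compact convex set. In this class, slow variation cannot be replaced by the step-size conditions of [1], namely $\gamma^\nu\in[0,1]$, $\sum\gamma^\nu=\infty$ and $\sum(\gamma^\nu)^2<\infty$.

To see this, take $I=1$, $D=(z,w)$ in the unit disc, $X\in[0,1]^2$, no regularizer, $\tau_D=\tau_1^\nu=1$, and
$$
f=\tfrac12(z^2+w^2)+\varphi(z)(x_1+2x_2)+w(x_1-x_2),\qquad\varphi(z)=\tfrac1{100}z^4\sin\log|z| .
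$$
This function is bi-convex because $3|\varphi''|<1$. Start at $D=(1/2,0)$ and $X=0$. When $X$ is $(0,0)$ or $(1,1)$, use the next unused step-size among $1/2,1/3,\dots$; otherwise use $\gamma^\nu=0$.

Then $w$ stays zero, and each positive step multiplies $z$ by $1-c\gamma^\nu$ for some $c\in[0.85,1.15]$. Thus $\log z\to-\infty$ with vanishing increments, and $\varphi(z)$ changes sign infinitely often. At each change, $X$ crosses to the other corner in finitely many iterations. Every upward crossing passes within $O(|\varphi(z)|)$ of $(1/2,1)$. So $D=0$, $X=(1/2,1)$ is a limit point, and $\partial_wf=-1/2$ there.

**Scope.** The constants in the two theorems do not match. Theorem 1 does not treat the non-linearized dictionary surrogate of [1], or coefficients $\tau_D$ that depend on the agent or on time. Theorem 2 uses a negative eigenvalue of the Metropolis matrix, and we do not know whether it has an analogue for symmetric positive semidefinite weights.

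## IV. The Counterexample

**Setting and tuning.** Dividing $S$ and $X$ by $\lambda$, and $\tau_D$ by $\lambda^2$, we may assume $\lambda=1$. On the ring, each agent gives weight $1/3$ to itself and to each neighbor. The alternating vector $\sigma=((-1)^i)_i$ therefore satisfies $W\sigma=-\sigma/3$.

Choose $n$ so that
$$
\beta\triangleq\frac{\tau_D}{4n\xi I}\le\xi .
$$
Let $e_1$ be the first canonical vector. The set $\mathcal S$ consists of the matrices whose columns $s$ all satisfy
$$
\|s-2(1+\xi)e_1\|<\xi^3 .
$$
Let $\mathcal B$ be the closed ball of radius $\xi^2$ about $e_1/2$. The set $\mathcal N$ consists of the dictionaries whose first two atoms lie in $\mathcal B$ and whose other atoms have norm at most $1/8$.

Put $\sigma_{ik}=(-1)^{i+k}$, and let $d_{ik}$ be atom $k$ of $D_i$. The initial points are those with
$$
\Big\|d_{ik}^0-\big(\tfrac12+\tfrac{33}{20}\gamma^0\sigma_{ik}\big)e_1\Big\|<\xi\gamma^0\quad(k=1,2),\qquad\|d^0_{ik}\|<\tfrac18\quad(k\ge3).\tag{5}
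$$

**The mechanism.** The first two atoms differ by an amount of order $\gamma^\nu$. Under (4), this is enough for an agent to code all its data with the longer one. Neighbors prefer different atoms, and mixing makes each agent switch every two iterations. Every switch sends a pulse through the tracking variable.

The table follows one atom at one agent over a period, after transients and up to small errors.

| Status of the atom | just adopted | kept | just dropped | unused |
|---|---|---|---|---|
| Its column of $-\Theta_i/(4n\xi)$ | $\frac{14}5e_1$ | $\frac25e_1$ | $-\frac45e_1$ | $\frac85e_1$ |
| Its column of $\widetilde D_i$ | $e_1$ | $e_1$ | $-e_1$ | $e_1$ |

The first row has the correct average $e_1$, which asks for a longer atom. The projection discards the magnitudes, and the second row averages to $e_1/2$. Both atoms are therefore held at half their admissible length. The pattern survives perturbations of the data because exchanging the two atoms amounts to a time shift by two, so their drifts cancel over a period. Appendix B proves these claims in the form needed for Theorem 2.

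## V. Conclusions

For D²L with a common projected gradient step and slowly varying parameters, the damping needed in the worst case is proportional to the step-size. Above this level, the guarantee of [1] extends to the LASSO. Below it, gradient tracking and projection can sustain an oscillation of the codes that keeps the common dictionary away from all stationary solutions.

## Appendix A: Proof of Theorem 1

The letter $C$ denotes constants that depend only on the quantities listed in the theorem. From Step 4 on, they may also depend on $\Lambda$. Put
$$
\ell^\nu=\|X^{\nu+1}-X^\nu\|,\qquad\psi^\nu=\psi(\overline D^\nu,X^\nu),\qquad\Gamma^\nu=\sum_{k<\nu}\gamma^k .
$$

**Step 1: The coding step.** Both variants satisfy the standard proximal inequality: for every $Y_i$,
$$
\phi_i(U_i^\nu,X_i^{\nu+1})+\tfrac{\tau_i^\nu+2\mu}{2}\|X_i^{\nu+1}-Y_i\|^2\le\phi_i(U_i^\nu,Y_i)+\tfrac{\tau_i^\nu}{2}\|X_i^\nu-Y_i\|^2 .\tag{6}
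$$
Indeed, the function being minimized is $(\tau_i^\nu+2\mu)$-strongly convex. It lies above $\phi_i(U_i^\nu,\cdot)$ and below the right-hand side of (6).

Taking $Y_i=0$ shows that either $\|X_i^{\nu+1}\|\le\|X_i^\nu\|$ or $\lambda\|X_i^{\nu+1}\|_{1,1}\le\|S_i\|^2/2$. Hence $\|X_i^\nu\|\le\|S_i\|^2/(2\lambda)$ for all $\nu$. Every minimizer of $\phi_i(D,\cdot)$ obeys the same bound. All Lipschitz constants below refer to these balls and to $\mathcal D$.

**Step 2: Network errors.** Let $J=\mathbf1\mathbf1^T/I$. Under Assumptions A and B there are $C$ and $\rho\in(0,1)$, depending only on $I,B,\vartheta$, such that $\|W^{\nu+k-1}\cdots W^\nu-J\|_2\le C\rho^k$ for all $\nu,k\ge0$ [12].

For a stack $Z=(Z_i)_i$, on which these matrices act through the agent index, define
$$
|Z|_\nu=\sup_{k\ge0}\rho^{-k}\big\|(W^{\nu+k-1}\cdots W^\nu-J)Z\big\| .
$$
Then $\|Z-JZ\|\le|Z|_\nu\le C\|Z-JZ\|$ and $|W^\nu Z|_{\nu+1}\le\rho|Z|_\nu$. Set $r_D^\nu=|D^\nu|_\nu/\gamma^\nu$ and $r_\Theta^\nu=|\Theta^\nu|_\nu$.

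All agents obtain $\widetilde D_i-D_i$ from $(D_i,\Theta_i)$ by the same Lipschitz map. Therefore $|\widetilde D^\nu-D^\nu|_\nu\le C(\gamma^\nu r_D^\nu+r_\Theta^\nu)$. Also $\|D^{\nu+1}-D^\nu\|\le C\gamma^\nu(r_D^\nu+1)$. It follows from (1) that
$$
r_D^{\nu+1}\le\frac{\gamma^\nu}{\gamma^{\nu+1}}\big[(\rho+C\gamma^\nu)r_D^\nu+Cr_\Theta^\nu\big],\qquad
r_\Theta^{\nu+1}\le\rho r_\Theta^\nu+C(\ell^\nu+\gamma^\nu r_D^\nu+\gamma^\nu).
$$
Let $r^\nu=\theta r_D^\nu+r_\Theta^\nu$, with $\theta>0$ a small enough constant. Since $\gamma^\nu\to0$ and $\gamma^\nu/\gamma^{\nu+1}\to1$, there is a constant $\rho_1<1$ such that $r^{\nu+1}\le\rho_1r^\nu+C(\ell^\nu+\gamma^\nu)$ for large $\nu$. From now on $\nu$ is large. We have shown
$$
\begin{gathered}
(r^{\nu+1})^2\le\rho_1(r^\nu)^2+C\big((\ell^\nu)^2+(\gamma^\nu)^2\big),\\
\|D_i^\nu-\overline D^\nu\|+\|U_i^\nu-\overline U^\nu\|\le C\gamma^\nu r^\nu,\qquad\|\Theta_i^\nu-\overline\Theta^\nu\|\le r^\nu .
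\end{gathered}\tag{7}
$$

**Step 3: Descent.** Let $Z^\nu\in\mathcal D$ be the average of the $\widetilde D_i^\nu$, and let $Q^\nu=\frac{\tau_D}2\|Z^\nu-\overline D^\nu\|^2$. Double stochasticity gives
$$
\overline D^{\nu+1}=\overline U^\nu=\overline D^\nu+\gamma^\nu(Z^\nu-\overline D^\nu),\qquad I\overline\Theta^\nu=\sum_i\nabla_Df_i(D_i^\nu,X_i^\nu).
$$
Consider the concave maximand in (2) at $(\overline D^\nu,X^\nu)$. The point $\widetilde D_i^\nu$ maximizes it after the addition of $\langle E_i,Z\rangle$, where
$$
E_i=\tau_D(D_i^\nu-\overline D^\nu)+\nabla_Df(\overline D^\nu,X^\nu)-I\Theta_i^\nu,\qquad\|E_i\|\le Cr^\nu .
$$
The two maximizers are at most $\|E_i\|/\tau_D$ apart. So the unperturbed maximand at $\widetilde D_i^\nu$ is at least $\psi^\nu-\|E_i\|^2/\tau_D$. By concavity,
$$
\langle-\nabla_Df(\overline D^\nu,X^\nu),Z^\nu-\overline D^\nu\rangle\ge\psi^\nu+Q^\nu-C(r^\nu)^2 .
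$$
Smoothness of $f$ then yields
$$
V(\overline D^{\nu+1},X^\nu)\le V(\overline D^\nu,X^\nu)-\gamma^\nu(\psi^\nu+Q^\nu)+C\gamma^\nu(r^\nu)^2+C(\gamma^\nu)^2 .
$$
Next use (6) with $Y_i=X_i^\nu$. Replacing $U_i^\nu$ by $\overline U^\nu$ changes the difference of the two values of $\phi_i$ by at most $C\|U_i^\nu-\overline U^\nu\|\ell^\nu$. Hence
$$
V(\overline D^{\nu+1},X^{\nu+1})\le V(\overline D^{\nu+1},X^\nu)-\tfrac{\omega^\nu}2(\ell^\nu)^2+C\gamma^\nu r^\nu\ell^\nu .
$$
Define
$$
L^\nu=V(\overline D^\nu,X^\nu)+C_1\gamma^\nu(r^\nu)^2,\qquad A^\nu=\psi^\nu+(r^\nu)^2+\frac{\omega^\nu(\ell^\nu)^2}{4\gamma^\nu}.
$$
Add the last two inequalities and use (7), $\gamma^{\nu+1}\le\gamma^\nu$ and $2r\ell\le r^2+\ell^2$. For a large enough constant $C_1$, the coefficient of $\gamma^\nu(r^\nu)^2$ in the resulting bound on $L^{\nu+1}-L^\nu$ is at most $-1$. The coefficient of $(\ell^\nu)^2$ is at most $-\omega^\nu/2+C'\gamma^\nu$ for a constant $C'$. With $c_1=\max(1,4C')$ we obtain
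$$
L^{\nu+1}\le L^\nu-\gamma^\nu(A^\nu+Q^\nu)+C(\gamma^\nu)^2 .\tag{8}
$$
Since $L^\nu\ge0$, we have $\sum\gamma^\nu A^\nu<\infty$. In particular $\gamma^\nu r^\nu\to0$, which proves (ii).

**Step 4: Comparison with later codes.** Let $G^\nu=L^\nu-F(\overline D^\nu)$. For any fixed $Y$, convexity in $D$ and (2) give
$$
V(\overline D^{\nu+1},Y)\ge V(\overline D^\nu,Y)-\gamma^\nu\big(\psi(\overline D^\nu,Y)+Q^\nu\big).
$$
Subtract this from (8), so that $Q^\nu$ cancels. Take $Y=X^b$ and sum over $a\le\nu<b$. We have $L^b\ge V(\overline D^b,X^b)$, $V(\overline D^a,X^b)\ge F(\overline D^a)$, and $\psi(\overline D^\nu,X^b)\le\psi^b+C(\Gamma^b-\Gamma^\nu)$. Since $\gamma^\nu\le\Gamma^b-\Gamma^\nu$, it follows that
$$
\sum_{\nu=a}^{b-1}\gamma^\nu\Big[A^\nu-\psi^b-C_2(\Gamma^b-\Gamma^\nu)\Big]\le G^a .\tag{9}
$$

To bound $G$, apply (6) with $Y$ a minimizer of $V(\overline D^{\nu+1},\cdot)$. Together with (7), this gives
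$$
G^{\nu+1}\le C\omega^\nu\ell^\nu+C\gamma^\nu\big[r^\nu+(r^\nu)^2+(\ell^\nu)^2+(\gamma^\nu)^2\big].
$$
Because $\gamma^\nu A^\nu\to0$ and $\omega^\nu$ is bounded, $G^\nu\to0$. Because $\gamma^\nu\le\omega^\nu$, we also have, for $\eta\in(0,1]$,
$$
A^\nu\le\eta\ \text{ and }\ (\gamma^\nu)^2\le\eta\quad\Longrightarrow\quad G^{\nu+1}\le C\sqrt{\eta\,\omega^\nu\gamma^\nu}.\tag{10}
$$

**Step 5: Excluding excursions.** It remains to prove $\psi^\nu\to0$. Suppose that $\psi^t\ge\delta$ for infinitely many $t$, where $0<\delta\le1$. Fix $\eta\in(0,\delta/2)$, and let $t\to\infty$ along these indices.

Let $a$ minimize $R^\nu=\sum_{k<\nu}\gamma^k(A^k-\eta)$ over $0\le\nu\le t$, as in Riesz's rising sun lemma. Since $R^\nu\to-\infty$, we have $a\to\infty$. Minimality gives
$$
A^{a-1}\le\eta,\qquad\sum_{\nu=a}^{t-1}\gamma^\nu(A^\nu-\eta)\ge0 .\tag{11}
$$
The second inequality and $\sum\gamma^\nu A^\nu<\infty$ imply $\Gamma^t-\Gamma^a\to0$.

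Put $\chi^\nu=\psi^\nu+C_2(\Gamma^\nu-\Gamma^t)$, and let $b$ be the first index after $t$ with $\chi^b\le\eta/2$. To see that $b$ exists, let $b'$ be the first index after $t$ with $\psi^{b'}\le\eta/4$. This index exists because $\sum\gamma^\nu=\infty$, and
$$
\Gamma^{b'}-\Gamma^t\le\frac4\eta\sum_{\nu\ge t}\gamma^\nu\psi^\nu\to0 .
$$
Thus $b\le b'$ for large $t$, and $\Gamma^b-\Gamma^{a-1}\to0$. Finally, let $m\le b$ be the first index after $t$ with $\chi^m\le\delta/2$.

The bracket in (9) equals $A^\nu+C_2(\Gamma^\nu-\Gamma^t)-\chi^b$. For large $t$, it is:

- at least $A^\nu-\eta$ on $[a,t)$, so this range contributes a nonnegative amount by (11);
- at least $\omega^\nu(\ell^\nu)^2/(4\gamma^\nu)+\delta/4$ on $[t,m)$;
- nonnegative on $[m,b)$.

By (9), (10) and (11),
$$
\frac{\sqrt\delta}{2}\sum_{\nu=t}^{m-1}\sqrt{\omega^\nu\gamma^\nu}\,\ell^\nu\le\frac14\sum_{\nu=t}^{m-1}\big(\omega^\nu(\ell^\nu)^2+\delta\gamma^\nu\big)\le C\sqrt{\eta\,\omega^{a-1}\gamma^{a-1}} .
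$$
Assumption C and $\Gamma^b-\Gamma^{a-1}\to0$ give $\omega^\nu\gamma^\nu\ge(1-o(1))\,\omega^{a-1}\gamma^{a-1}$ on this range. Hence $\sum_{\nu=t}^{m-1}\ell^\nu\le C\sqrt{\eta/\delta}$. Since $\psi$ is Lipschitz,
$$
\delta/2\le\psi^t-\psi^m\le C\sqrt{\eta/\delta}+o(1).
$$
The constant does not depend on $\eta$, so a small enough $\eta$ gives a contradiction. Therefore $\Delta(\overline D^\nu,X^\nu)\le\psi^\nu+G^\nu\to0$. ∎

## Appendix B: Proof of Theorem 2

We use the setting of Sec. IV. Constants in $O(\cdot)$ depend only on $I$ and $\kappa$, and $\xi$ is small in terms of these two parameters.

### Part (i)

Let $D\in\mathcal N$, and let $X$ minimize $V(D,\cdot)$. Every data column satisfies $\langle s,d_1\rangle=1+\xi+O(\xi^2)>1$, so $X\ne0$. Optimality of $X$ under rescaling gives
$$
\langle\nabla_Df(D,X),D\rangle=\langle\nabla_Xf(D,X),X\rangle=-\|X\|_{1,1}-2\mu\|X\|^2<0 .
$$
As $D$ is interior to $\mathcal D$, the pair is not stationary. The Clarke subdifferential of $F$ at $D$ is the convex hull of the gradients $\nabla_Df(D,X)$ over the minimizers $X$ [13]. By the same inequality, it does not contain zero.

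This argument also applies to $S$ in the closure of $\mathcal S$. By compactness, there is $\delta_0>0$ such that $\Delta\ge\delta_0$ whenever $S\in\mathcal S$, $D\in\mathcal N$, $\mu\in[0,1]$ and the entries of $X$ lie in $[0,1]$.

Now let $\mu=0$. For $D\in\mathcal N$ we have $\|x\|_1\ge\|Dx\|/(\frac12+\xi^2)$. A column therefore contributes at most
$$
\tfrac12\Big(\|s\|-\frac{2}{1+2\xi^2}\Big)^2\le\tfrac92\xi^2
$$
to $F(0)-F(D)$. For a dictionary containing $e_1$, it contributes at least $\frac12(\langle s,e_1\rangle-1)^2\ge\frac12$. This proves (3).

### Part (ii)

Let $\rho=\|W-J\|_2\in(0,1)$. By (C1) and $\gamma^0\le\xi^3$,
$$
\sum_{l=0}^\nu(\nu-l+1)\rho^{\nu-l}\gamma^l=O(\gamma^\nu).\tag{12}
$$
For $\nu\ge1$ set $\theta^\nu=(1-\gamma^\nu)\gamma^{\nu-1}/\gamma^\nu$. Then $1-\gamma^\nu\le\theta^\nu\le(1-\kappa\gamma^{\nu-1})^{-1}-\gamma^{\nu-1}$. Since $\kappa<1$,
$$
\tfrac{1-\kappa}2\gamma^\nu\le1-\theta^\nu\le\gamma^\nu .\tag{13}
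$$

**Step 1: The reference orbit.** For $\nu\ge1$ let $\pi^\nu=(-1)^{\lfloor\nu/2\rfloor}$. Define $b^1=1$ and $b^\nu=-b^{\nu-1}/3+\pi^\nu-\pi^{\nu-1}$. By induction, $\pi^\nu b^\nu\in[5/3,7/3]$ for even $\nu$, and $|b^\nu|\le7/9$ for odd $\nu\ge3$. Thus, for $\nu\ge2$,
$$
|1+\sigma_{ik}b^\nu|\ge\tfrac29,\qquad
\varsigma_{ik}^\nu\triangleq\operatorname{sign}(1+\sigma_{ik}b^\nu)=\begin{cases}\sigma_{ik}\pi^\nu,&\nu\text{ even},\\1,&\nu\text{ odd}.\end{cases}\tag{14}
$$
Let $t^1=1/2$, $t^\nu=2\pi^\nu$ for even $\nu$, and $t^\nu=0$ for odd $\nu\ge3$. Define $a^0=33/10$ and $a^\nu=-a^{\nu-1}/3+t^\nu$. From $\nu=1$ on, this sequence repeats $-\frac35,-\frac95,\frac35,\frac95$. In particular, $\operatorname{sign}a^\nu=\pi^{\nu+1}$ for all $\nu\ge0$.

Write $u_{ik}$ and $\tilde d_{ik}$ for the columns of $U_i$ and $\widetilde D_i$. From here on $k\in\{1,2\}$ and $k'=3-k$. Let $m^\nu$ be the average of $u_{ik}^\nu$ over $i$ and $k$, and put
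$$
E_i^\nu=(u_{i2}^\nu-u_{i1}^\nu)/\gamma^\nu-a^\nu\sigma_ie_1 .
$$
We prove by induction on $\nu\le T$ that
$$
\|m^\nu-e_1/2\|\le\xi^2/2,\qquad\max_i\|E_i^\nu\|\le1/10,\tag{H}
$$
and that the remaining atoms of each $U_i^\nu$ have norm at most $1/8$.

Since $X^0=0$, we have $\Theta^0=0$ and $U^0=D^0$. So (5) gives the case $\nu=0$, with $E^0=O(\xi)$.

Assume the claim for all $l<\nu$. The stacked copies of an atom obey
$$
u_k^l=(1-\gamma^l)Wu_k^{l-1}+\gamma^l\tilde d_k^l,\qquad\|\tilde d_{ik}^l\|\le1 .\tag{15}
$$
By (5) and (12), they differ from their average by $O(\gamma^l)$. Together with (H), this gives, for $l<\nu$,
$$
u_{ik}^l,\ d_{ik}^{l+1}=m^l+O(\gamma^l),\qquad\|m^l-m^{\nu-1}\|\le2(\nu-l)\gamma^l .\tag{16}
$$
All these points lie in $\mathcal B$.

**Step 2: The codes.** We show, successively for $l=0,\dots,\nu-1$, that $X_i^{l+1}$ has entries in $[0,1]$ and uses only the atom $k$ with $\sigma_{ik}\pi^{l+1}=1$.

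Fix a data column $s$ with previous code $x^-$. Abbreviate $u_j=u^l_{ij}$ and $\tau=\tau_i^l$. Define $x(s,u)=(\langle s,u\rangle-1)/\|u\|^2$, which equals $4\xi+O(\xi^2)$ for $u\in\mathcal B$. Consider the code whose only nonzero entry, in position $k$, is
$$
x=\frac{\langle s,u_k\rangle-1+\tau x_k^-}{\|u_k\|^2+\tau+2\mu}=x(s,u_k)+O(\xi^2\gamma^l)\in(0,1).\tag{17}
$$
It satisfies the optimality condition in coordinate $k$. Its residual $r=s-xu_k$ satisfies $r=2e_1+O(\xi)$ and, by (4), $\langle r,u_k\rangle=1+O(\xi^2\gamma^l)$.

By (H), $u_k-u_{k'}=\gamma^l(|a^l|e_1\pm E_i^l)$. Hence $\langle r,u_k-u_{k'}\rangle\in[\gamma^l/2,\,7\gamma^l]$, and
$$
0<\langle r,u_{k'}\rangle+\tau x_{k'}^-<1 .
$$
For $j\ge3$, $|\langle r,u_j\rangle+\tau x_j^-|\le3/8+\tau<1$. So the optimality conditions hold strictly in every coordinate other than $k$. Every minimizer is therefore supported on $k$, and (17) is the unique one.

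Atoms $j\ge3$ receive zero gradients. They are only averaged, so their norms stay at most $1/8$.

**Step 3: The tracked gradients.** Define
$$
g_i(d,u)=\frac1{4n\xi}\sum_{s\text{ column of }S_i}\big(s-x(s,u)d\big)\,x(s,u).
$$
For $1\le l\le\nu$, let $z_{ik}^l$ be column $k$ of $-\nabla_Df_i(D_i^l,X_i^l)/(4n\xi)$. Step 2 gives
$$
z_{ik}^l=\tfrac12(1+\sigma_{ik}\pi^l)\Big[g_i(d_{ik}^l,u_{ik}^{l-1})+O(\xi\gamma^{l-1})\Big].
$$
Split vectors as $v=(v_1,v_\perp)$ along $e_1$, and use the norm $\|v\|_*=\xi^2|v_1|+\|v_\perp\|$. We need two estimates.

*(a) On $\mathcal B\times\mathcal B$, $g_i=(2+O(\xi),\,O(\xi^3))$, and $g_i$ is $O(\xi)$-Lipschitz from the Euclidean norm to $\|\cdot\|_*$.*

The values follow from $x(s,u)=4\xi+O(\xi^2)$. The derivative in $d$ is an average of the scalars $-x^2/(4\xi)=O(\xi)$ times the identity. The derivative in $u$ is an average of the matrices $(s-2xd)(\nabla_ux)^T/(4\xi)$, with $\nabla_ux=O(1)$. Its first row is $O(1/\xi)$, and the remaining block is $O(\xi^2)$.

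*(b) On each of the two convex sets $\{\pm v_1\ge1/9,\ \|v_\perp\|\le\xi^2\}$, the map $\mathsf N(v)=v/\|v\|$ is $O(1)$-Lipschitz from $\|\cdot\|_*$ to the Euclidean norm, and $\mathsf N(v)=\pm e_1+O(\|v_\perp\|)$.*

Indeed, its derivative has norm at most $9$, and it maps $e_1$ to a vector of norm $\|v_\perp\|/\|v\|^2\le81\xi^2$.

Let $y_{ik}^\nu$ be column $k$ of $-\Theta_i^\nu/(4n\xi)$. Unrolling the tracking recursion gives
$$
y_k^\nu=\sum_{l=1}^\nu H_{\nu-l}\,z_k^l ,
$$
where $H_0$ is the identity and $H_j=(W)^j-(W)^{j-1}$ for $j\ge1$. These matrix powers satisfy $\|H_j\|_2=O(\rho^j)$.

For $m\in\mathcal B$, let $\hat y_k^\nu(m)$ be the same sum with $z_{ik}^l$ replaced by $\frac12(1+\sigma_{ik}\pi^l)g_i(m,m)$. By (a), (12) and (16),
$$
\big\|y_{ik}^\nu+\beta d_{ik}^\nu-\hat y_{ik}^\nu(m^{\nu-1})-\beta m^{\nu-1}\big\|_*=O(\xi\gamma^\nu).\tag{18}
$$
Since $W\mathbf1=\mathbf1$ and $W\sigma=-\sigma/3$, estimate (a) also gives
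$$
\hat y_{ik}^\nu(m)+\beta m=\big(1+\sigma_{ik}b^\nu+O(\xi),\ O(\xi^3)\big).\tag{19}
$$

Let $\nu\ge2$. By (14), (18), (19) and $\gamma^\nu\le\xi^3$, the vectors $y_{ik}^\nu+\beta d_{ik}^\nu$ and $\hat y_{ik}^\nu(m^{\nu-1})+\beta m^{\nu-1}$ lie in the same set in (b). The atom $\tilde d_{ik}^\nu$ is the projection of $(y_{ik}^\nu+\beta d_{ik}^\nu)/\beta$ onto the unit ball. As $\beta<1/9$, this projection is a normalization. Thus
$$
\tilde d_{ik}^\nu=\varsigma_{ik}^\nu e_1+h_{ik}^\nu(m^{\nu-1})+O(\xi\gamma^\nu),\tag{20}
$$
where
$$
h_{ik}^\nu(m)\triangleq\mathsf N\big(\hat y_{ik}^\nu(m)+\beta m\big)-\varsigma_{ik}^\nu e_1 .
$$
By (a) and (b), $h_{ik}^\nu$ is $O(\xi^3)$ and is $O(\xi)$-Lipschitz on $\mathcal B$.

The identity $\sigma_{ik}\pi^{l+2}=\sigma_{ik'}\pi^l$ shows that $\hat y_k^\nu$ and $\hat y_{k'}^{\nu-2}$ differ only by the terms $l=1,2$. These are $O(\xi^2\rho^\nu)$ in $\|\cdot\|_*$. Since $\varsigma_{ik}^\nu=\varsigma_{ik'}^{\nu-2}$ for $\nu\ge4$,
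$$
h_{ik}^\nu(m)=h_{ik'}^{\nu-2}(m)+O(\xi^2\rho^\nu)\qquad(\nu\ge4).\tag{21}
$$

At $\nu=1$, the used atom has $\tilde d_{ik}^1=e_1+O(\xi)$. The other has $y_{ik'}^1=0$, and hence $\tilde d_{ik'}^1=d_{ik'}^1=e_1/2+O(\xi)$.

All the estimates of this step hold equally at earlier times, with the same constants.

**Step 4: The difference of the two atoms.** Write $\tilde d_{i2}^l-\tilde d_{i1}^l=t^l\sigma_ie_1+\zeta_i^l$ for $1\le l\le\nu$. By (14), (16), (20) and (21),
$$
\zeta^l=O(\xi),\qquad\zeta^l+\zeta^{l-2}=O\big(\xi(\gamma^l+\rho^l)\big)\quad(l\ge4).\tag{22}
$$
From (15) and the recursion for $a^l$,
$$
E^l=\theta^lWE^{l-1}+\zeta^l+\tfrac13(1-\theta^l)a^{l-1}\sigma e_1 .
$$
The part of $E^l$ with zero average contracts by the factor $\rho$ and receives an input of size $O(\xi)$. It is therefore $O(\xi)$.

Since $\sigma$ has zero average, $\overline E^l=\theta^l\overline E^{l-1}+\overline\zeta^l$. In particular $\overline E^l=O(\xi)$ for $l\le3$. For $l\ge3$ put $P^l=\overline E^l-\frac12(\overline\zeta^l+\overline\zeta^{l-1})$. By (13) and (22), for $l\ge4$,
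$$
P^l=\theta^lP^{l-1}+\tfrac12(\overline\zeta^l+\overline\zeta^{l-2})+O(\xi\gamma^l)=\theta^lP^{l-1}+O\big(\xi(\gamma^l+\rho^l)\big).
$$
Again by (13), $\sum_{l=1}^{\nu}\gamma^l\prod_{j=l+1}^\nu\theta^j\le2/(1-\kappa)$. Hence $P^\nu=O(\xi)$, and so $E^\nu=O(\xi)$. This proves the second inequality in (H).

**Step 5: The average of the two atoms.** By (14) and (20), for $l\ge2$ the average of $\tilde d_{ik}^l$ over $i$ and $k$ is $\frac12(1-(-1)^l)e_1+O(\xi^3)$. Put
$$
R^l=m^l-\tfrac12e_1+\tfrac14(-1)^l\gamma^le_1 .
$$
Then $R^1=O(\xi^3)$. For $l\ge2$, (15) and (13) give
$$
R^l=(1-\gamma^l)R^{l-1}+\tfrac14(-1)^l\gamma^l(\theta^l-1)e_1+O(\xi^3\gamma^l)=(1-\gamma^l)R^{l-1}+O(\xi^3\gamma^l).
$$
Thus $R^\nu=O(\xi^3)$ and $m^\nu=e_1/2+O(\xi^3)$, which proves the first inequality in (H). None of the constants depends on $\nu$, so the induction is complete.

By (5), (16) and Step 2, for every $\nu\le T$ we have $\overline D^\nu\in\mathcal N$, and the entries of $X^\nu$ lie in $[0,1]$. Condition (4) gives $\mu\le1$. Hence $\Delta(\overline D^\nu,X^\nu)\ge\delta_0$ by Part (i). If $T=\infty$, the first two atoms reach consensus by (16), and the others by repeated averaging. ∎
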